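# SCANNING THE RELIABILITY RATIO: TRUE AND SPURIOUS FEATURES IN ERRORS-IN-VARIABLES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the variance of a covariate error is unknown, one may fit the deconvoluting kernel estimator at several trial reliability ratios and inspect the curves. We ask whether a feature of the limiting curve, at a trial ratio above the true one, must belong to the true regression function, assumed continuous. For normal errors it must, under every design. Each finite sequence of values of the fitted curve occurs in the same order on the true curve, and for a bounded covariate the fitted curve is the true one composed with a nondecreasing map. No other error law with finite variance and a regular, nonvanishing characteristic function has this property. For these laws the guarantee fails at all but countably many trial ratios, which we determine. Near the true ratio, a monotone curve can then imitate any continuous shape on an interval, under a suitable design. We also find all Fourier multipliers that keep the guarantee over a range of error variances: they remove at most the normal component of the error. For normal errors, given a lower bound on the error variance and an upper bound on $EY^2$, we obtain finite sample confidence statements that are simultaneous over the scan. They detect features of an undercorrected curve at a polynomial rate with the optimal exponent.

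---

*Abbreviated title.* Scanning the reliability ratio

*AMS subject classification.* Primary 62G08. Secondary 62G15, 62E10, 15B48.

*Key words and phrases.* Deconvolution; Errors-in-variables; Pólya frequency function; Reliability ratio; Sensitivity analysis; Total positivity.

## 1 Introduction

A dose-response curve is often read for its shape: whether risk keeps rising with exposure, or whether it turns. When exposure is measured with error, the curve must first be corrected, and the size of the correction depends on a reliability ratio that is seldom known well. Fan, Truong and Wang (1990, Section 2.3) proposed computing their deconvoluting kernel estimator over a grid of trial ratios and looking for a curve that can be interpreted. Similar sensitivity analyses remain in use; see Hattab and Ruppert (2021).

Formally, we observe a random sample from the law of $(X,Y)$, where
$$X=X^\circ+\sigma_0e .$$
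Here $\sigma_0>0$, and $e$ has mean zero and variance one and is independent of $(X^\circ,Y)$. The target is $m(x)=E(Y\mid X^\circ=x)$. The law of $e$ is known but $\sigma_0$ is not. A trial ratio $r$ amounts to a trial scale $\sigma$ with $\sigma^2=(1-r)\operatorname{var}X$, and the estimator then aims at a curve $m_\sigma$. The scan starts from the naive regression $m_0(x)=E(Y\mid X=x)$ and passes through $m_{\sigma_0}=m$.

Suppose that a bump appears at some $\sigma<\sigma_0$. Must $m$ have such a bump? Correcting too little seems cautious, so one expects the answer to be yes. We show that it is yes for normal errors, and that this characterizes the normal law among regular error laws. With double exponential errors, ignoring the error creates no false feature and neither does the exact correction, but every correction in between can. Thus the error law with logarithmic rates of estimation (Fan and Truong, 1993) is also the one for which the scan can be trusted.

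The closest earlier results concern monotonicity of the naive regression. It is preserved by independent log-concave errors (Efron, 1965; Hwang and Stefanski, 1994), and Saumard and Wellner (2018) extended this to dependent errors. Karp, Vishnyakova and Zhang (2024) studied unimodality of ratios of integral transforms. Theorem 1 below treats features of any length and gives a necessary and sufficient condition for each length.

Our positive results rest on total positivity. That totally positive kernels diminish sign changes is classical (Schoenberg, 1951; Karlin, 1968). So is the fact that normal smoothing and one-dimensional diffusions create no extrema (Silverman, 1981; Matano, 1982; Chaudhuri and Marron, 2000). The count of turning points in Corollary 2 belongs to this tradition. To recover values and locations as well, we borrow the corner cutting idea of Goodman and Micchelli (1988). Babaud et al. (1986) characterized the normal kernel among families of dilated smoothing kernels. The family that arises here is different: it consists of quotients of characteristic functions, which need not come from positive kernels. Meister (2004) studied the effect of a wrong error density on mean integrated squared error. We know of no earlier classification of the partial corrections that preserve shape.

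Section 2 defines the corrected curves and gives the basic criterion. Section 3 applies it to normal errors, to other errors and to other corrections. Section 4 gives confidence statements, Section 5 concludes, and Section 6 contains the proofs.

## 2 Methods

### 2.1 The Corrected Curves

Let $F$ be the law of $X^\circ$, called the design, and let $I$ be the smallest closed interval carrying $F$. Let $\phi$ be the characteristic function of $e$. Write $\varphi_s$ for the $N(0,s^2)$ density.

CONDITIONS

1. The function $m$ is continuous on $I$, and $E|Y|<\infty$.
2. The function $\phi$ has no real zeros, and there are constants $C,p$ such that
$$|\phi(t)/\phi(ct)|+|\phi'(t)/\phi(t)|\le C(1+|t|)^p\qquad(t\in\mathbb R,\ 0\le c\le1).$$

A pair $(F,m)$ satisfying Condition 1 is a *model*. It is *smooth* if $F$ has a density $f$ such that $f$ and $mf$ are Schwartz functions. Condition 2 holds for normal, double exponential and logistic errors. It also holds for the ordinary smooth errors with nonvanishing $\phi$ in (4.5) of Fan, Truong and Wang (1990).

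With trial scale $\sigma$, kernel transform $\phi_K$ and bandwidth $h_n$, the deconvoluting estimator is $\hat m_\sigma=\hat g_{1,\sigma}/\hat g_{0,\sigma}$, where
$$\hat g_{j,\sigma}(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_K(th_n)}{\phi(\sigma t)}\hat\psi_j(t)\,dt,\qquad \hat\psi_j(t)=\frac1n\sum_{l=1}^nY_l^je^{itX_l}. \tag{2.1}$$

Call $\rho$ a *multiplier* if it is continuous and polynomially bounded, with $\rho(0)=1$ and $\rho(-t)=\overline{\rho(t)}$. For a Schwartz function $g$, put
$$T_\rho g(x)=\frac1{2\pi}\int e^{-itx}\rho(t)\Big(\int e^{itu}g(u)\,du\Big)dt .$$
For a smooth model, under Condition 2, define for $0\le\sigma\le\sigma_0$
$$m_\sigma=\frac{T_{\rho_\sigma}(mf)}{T_{\rho_\sigma}f},\qquad \rho_\sigma(t)=\frac{\phi(\sigma_0t)}{\phi(\sigma t)}. \tag{2.2}$$
Here and below, a ratio is considered only where its denominator is positive. Suppose that $\phi_K$ is bounded, compactly supported and continuous at zero, with $\phi_K(0)=1$. By the law of large numbers and dominated convergence, $\hat m_\sigma(x)\to m_\sigma(x)$ in probability when $h_n\to0$ slowly enough.

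For any model and any bounded Borel function $\kappa$, let
$$m^\kappa(x)=\frac{\int m(u)\kappa(x-u)F(du)}{\int\kappa(x-u)F(du)}. \tag{2.3}$$
For normal errors and $\sigma<\sigma_0$, (2.2) equals (2.3) with $\kappa=\varphi_s$ and $s^2=\sigma_0^2-\sigma^2$. In that case we use (2.3) to define $m_\sigma$ for every model.

### 2.2 Patterns

A *pattern of length $k$* of a function $g$ is a vector $(g(x_1),\dots,g(x_k))$ with $x_1\le\dots\le x_k$ in its domain. Write $g\preceq m$ if every pattern of $g$ is a pattern of $m$. This relation is transitive. It says that each rise, fall or peak of $g$ occurs in $m$, with the same heights and in the same order.

The number of turning points $N(g)$ is the supremum of those $k\ge1$ for which some pattern of length $k+2$ has nonzero successive differences of alternating sign. If there is no such $k$, then $N(g)=0$. Clearly $g\preceq m$ implies $N(g)\le N(m)$.

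Call a multiplier $\rho$ *safe* if $T_\rho(mf)/T_\rho f\preceq m$ for every smooth model.

### 2.3 Pólya Frequency Functions

A function $\kappa$ is $\mathrm{PF}_k$ if $\det(\kappa(x_i-u_j))_{i,j\le l}\ge0$ whenever $l\le k$, $x_1<\dots<x_l$ and $u_1<\dots<u_l$. It is $\mathrm{PF}_\infty$ if this holds for every $k$. The $\mathrm{PF}_2$ densities are the log-concave ones.

**Theorem 1.** *Let $\kappa$ be a bounded Borel function that takes a positive value, and let $k\ge1$.*

*(a) If $\kappa$ is $\mathrm{PF}_k$, then for every model each pattern of length $k$ of $m^\kappa$ is a pattern of $m$.*

*(b) If $\kappa$ is not $\mathrm{PF}_k$, this fails for some model with a finitely supported design.*

When $\kappa$ is the error density, $m^\kappa$ is the naive regression. The case $k=2$ of (a) then gives the preservation of monotonicity by log-concave errors.

Let $\mathcal P$ be the class of functions
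$$\Psi(t)=e^{-\gamma t^2/2+ibt}\prod_j\frac{e^{-ia_jt}}{1-ia_jt},\qquad \gamma\ge0,\quad \sum_ja_j^2<\infty, \tag{2.4}$$
where $b$ is real and the $a_j$ are real and nonzero. The product may be empty. Each $\Psi\in\mathcal P$ extends to a meromorphic function without zeros, whose poles determine the $a_j$. We call $\gamma$ the variance of its *normal component*. By Schoenberg (1951), $\mathcal P$ consists of the characteristic functions of point masses and of $\mathrm{PF}_\infty$ densities. Such densities are bounded, and they include the normal ones.

**Corollary 1.** *A multiplier is safe if and only if it belongs to $\mathcal P$.*

## 3 Scanning the Reliability Ratio

### 3.1 Normal Errors

Fix $\sigma<\sigma_0$ and put $s^2=\sigma_0^2-\sigma^2$. Let $P_x(du)\propto\varphi_s(x-u)F(du)$ be the law of $X^\circ$ given the partly corrected covariate. For $0<\delta<1/2$, its central interval has endpoints
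$$L(x)=\sup\{u:P_x(-\infty,u)\le\delta\},\qquad U(x)=\inf\{u:P_x(u,\infty)\le\delta\}.$$

**Theorem 2.** *Suppose that $e$ is normal and Condition 1 holds.*

*(a) If $0\le\sigma\le\sigma'\le\sigma_0$, then $m_\sigma\preceq m_{\sigma'}$.*

*(b) If $I$ is bounded and $\sigma<\sigma_0$, then $m_\sigma=m\circ\chi$ for some nondecreasing $\chi:\mathbb R\to I$.*

*(c) If $R=\sup_Im-\inf_Im<\infty$, $\sigma<\sigma_0$ and $0<\delta<1/2$, there is a nondecreasing $\chi:\mathbb R\to I$ such that, for all $x$,*
$$|m_\sigma(x)-m(\chi(x))|\le2\delta R,\qquad L(x)\le\chi(x)\le U(x).$$

So a normal error distorts the covariate axis and may skip parts of the curve, but it adds nothing to the curve. Part (c) bounds the displacement. For example, if $\log f$ is $B$-Lipschitz on $\mathbb R$, then $P_x$ lies between $N(x-Bs^2,s^2)$ and $N(x+Bs^2,s^2)$ in likelihood ratio order. Hence $|\chi(x)-x|\le Bs^2+z_{1-\delta}s$, where $z_{1-\delta}$ is the standard normal quantile.

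Any quantity defined as a supremum over patterns inherits the ordering in (a).

**Corollary 2.** *Under the conditions of Theorem 2, the following are nondecreasing in $\sigma\in[0,\sigma_0]$: the number of turning points of $m_\sigma$, its total variation, its largest fall, and its number of upcrossings of any given interval.*

The law of $(X,Y)$ may also arise from a model with normal error of a larger scale $\sigma_2$. Applying Theorem 2 to that model gives $m_{\sigma_1}\preceq m\preceq m_{\sigma_2}$ whenever $\sigma_1\le\sigma_0\le\sigma_2$. The two ends of the scan then bracket all the quantities in Corollary 2.

### 3.2 Other Errors

**Theorem 3.** *Suppose that Condition 2 holds and $e$ is not normal.*

*(a) Let $\sigma=c\sigma_0$ with $0\le c<1$. For $c=0$, $\rho_\sigma$ is safe if and only if $\phi\in\mathcal P$. For $c>0$, it is safe if and only if $\phi\in\mathcal P$ and the numbers $ca_j$ all occur among the $a_j$, counting multiplicities. In particular, the safe values of $c$ can accumulate only at zero.*

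*Moreover, there is a nondegenerate compact interval $J$, depending only on the law of $\sigma_0e$, with the following properties.*

*(b) For every $k$ there is a smooth model with monotone $m$ such that $m_\sigma$ has at least $k$ turning points in $J$ for all $\sigma<\sigma_0$ close enough to $\sigma_0$.*

*(c) For every continuous function $v$ on $J$ and every $\delta>0$ there is a monotone $m$ with this property: for each $\sigma<\sigma_0$ close enough to $\sigma_0$, some smooth model with regression function $m$ has $\sup_J|m_\sigma-v|<\delta$.*

In (b) the model is fixed, and the false features shrink as $\sigma\uparrow\sigma_0$. In (c) they keep their size, while the design density on $J$ is of order $\sigma_0-\sigma$.

**Example 3.1: Double Exponential Errors**

Here $\phi(t)=(1+t^2/2)^{-1}$, so there are just two $a_j$, equal to $\pm2^{-1/2}$. The naive regression is safe, and no $0<\sigma<\sigma_0$ is.

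The mechanism is explicit. Since $\rho_\sigma(t)=c^2+(1-c^2)\phi(\sigma_0t)$,
$$m_\sigma=\frac{c^2f\,m+(1-c^2)f_X\,m_0}{c^2f+(1-c^2)f_X}, \tag{3.1}$$
where $f_X$ is the density of $X$. The weight on $m$ follows every ripple of $f$.

Take any smooth model and replace $f(x)$ by a density proportional to $f(x)(1+\delta\cos\omega x)$, with $0<\delta<1$ fixed. As $\omega\to\infty$, the changes in $f_X$ and $f_Xm_0$ tend uniformly to zero, while the weight in (3.1) keeps oscillating. So on any interval where $f>0$ and $m\ne m_0$, the number of turning points of $m_\sigma$ tends to infinity. This happens for every $0<c<1$, however small $\delta$ is.

**Example 3.2: Logistic Errors**

For a suitable $a>0$, we have $\phi(t)=\pi at/\sinh(\pi at)=\prod_{j\ge1}(1+a^2t^2/j^2)^{-1}$. The numbers in (2.4) are $\pm a/j$. By Theorem 3(a), a trial scale $0<\sigma<\sigma_0$ is safe exactly when $\sigma_0/\sigma$ is an integer.

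### 3.3 Other Corrections

One might hope to repair the scan by another kernel or another partial deconvolution. In (2.1), replace $\phi_K(th_n)/\phi(\sigma t)$ by an arbitrary function $\lambda(t)$. The resulting population curve is governed by $\lambda(t)\phi(\sigma_0t)$. Since $\sigma_0$ is unknown, this product should be safe over a range of values of $\sigma_0$.

**Theorem 4.** *Let $0<\sigma_1<\sigma_2$, and suppose that $\lambda(t)\phi(\sigma_0t)$ is a multiplier for each $\sigma_0\in[\sigma_1,\sigma_2]$. All these multipliers are safe if and only if $\phi\in\mathcal P$ and*
$$\lambda(t)=e^{\gamma\sigma_1^2t^2/2}\,\Psi(t)\quad\text{for some }\Psi\in\mathcal P,$$
*where $\gamma$ is the variance of the normal component of $\phi$.*

Condition 2 is not needed here. The theorem says that one may remove the normal component of the error, up to its smallest possible variance, and then smooth with a $\mathrm{PF}_\infty$ kernel. Nothing else is safe. For double exponential and logistic errors $\gamma=0$, so any uncertainty about $r$ rules out safe deconvolution by a multiplier.

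## 4 Confidence Intervals

Let the errors be normal, and suppose that $\sigma_0\ge\sigma_1$ for a known $\sigma_1>0$. Assume also a known bound on $EY^2$, scaled to be one. For $\sigma<\sigma_1$, the numerator and denominator of $m_\sigma$ have Fourier transforms with a known Gaussian envelope. The bias of (2.1) can therefore be bounded without any smoothness assumption, and Theorem 2 turns bands for $m_\sigma$ into statements about $m$.

Polynomial rates for such very smooth targets are familiar in deconvolution; see Butucea and Tsybakov (2008). Schmidt-Hieber, Munk and Dümbgen (2013) gave confidence statements for features of a density under a known ordinary smooth error. Carroll, Delaigle and Hall (2011) tested shape constraints under measurement error, and Kato and Sasaki (2019) constructed asymptotic bands for $m$. The statements below are for finite samples, allow any design, and use only a lower bound on $\sigma_0$.

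In (2.1), take $\phi_K=1_{[-1,1]}$ and $h_n=\sigma_1(\log n)^{-1/2}$, with $n\ge2$. Fix $0<\alpha<1$. For $0\le\sigma<\sigma_1$, put
$$\beta(\sigma)=\frac12\Big(1-\frac{\sigma^2}{\sigma_1^2}\Big),\qquad \eta_n(\sigma)=\frac{n^{-\beta(\sigma)}}{\pi}\Big(\frac{\sqrt{2/\alpha}}{h_n}+\frac{h_n}{\sigma_1^2-\sigma^2}\Big). \tag{4.1}$$
If $r$ and $r_1$ are the ratios corresponding to $\sigma$ and $\sigma_1$, then $\beta=(r-r_1)/\{2(1-r_1)\}$. Define the closed interval
$$J_\sigma(x)=\hat m_\sigma(x)\pm\frac{\eta_n(\sigma)(1+|\hat m_\sigma(x)|)}{\hat g_{0,\sigma}(x)-\eta_n(\sigma)} \tag{4.2}$$
when $\hat g_{0,\sigma}(x)>\eta_n(\sigma)$, and let $J_\sigma(x)=\mathbb R$ otherwise. Write $g_{j,\sigma}(x)=E\{Y^j\varphi_s(x-X^\circ)\}$, with $s^2=\sigma_0^2-\sigma^2$.

**Theorem 5.** *Suppose that $e$ is normal, Condition 1 holds, $EY^2\le1$ and $\sigma_0\ge\sigma_1$. With probability at least $1-\alpha$, the following hold simultaneously for all $0\le\sigma<\sigma_1$.*

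*(a) For every $x$, $m_\sigma(x)\in J_\sigma(x)$. Consequently, for every $k$ and all $x_1\le\dots\le x_k$, there are $u_1\le\dots\le u_k$ in $I$ with $m(u_i)\in J_\sigma(x_i)$.*

*(b) If $|m_\sigma(x)|\le1$ and $g_{0,\sigma}(x)\ge d\ge4\eta_n(\sigma)$, then every point of $J_\sigma(x)$ is within $8\eta_n(\sigma)/d$ of $m_\sigma(x)$.*

The analyst may thus choose both the trial ratio and the feature after seeing the data.

Let $\hat N_n$ be the supremum of those $k\ge1$ for which there are $\sigma<\sigma_1$ and $x_1<\dots<x_{k+2}$ such that each interval $J_\sigma(x_{i+1})$ lies strictly above or strictly below $J_\sigma(x_i)$, alternately. Put $\hat N_n=0$ if there is no such $k$.

**Corollary 3.** *Under the conditions of Theorem 5,*
$$P\{\hat N_n\le N(m_{\sigma_1})\le N(m)\}\ge1-\alpha .$$
*If $\sigma_1<\sigma_0$, or if the support of $F$ is an interval, then $P(\hat N_n\ge k)\to1$ for every finite $k\le N(m_{\sigma_1})$.*

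No valid lower confidence bound can aim higher than $N(m_{\sigma_1})$. Indeed, the same law of $(X,Y)$ arises from a model with error scale $\sigma_1$ and regression function $m_{\sigma_1}$.

Theorem 5 also gives a level $\alpha$ test of the hypothesis that $m$ is nondecreasing: reject if $J_\sigma(x)$ lies strictly above $J_\sigma(x')$ for some $\sigma<\sigma_1$ and $x<x'$. If $x$ and $x'$ satisfy the conditions in (b), a fall of $m_\sigma$ exceeding $16\eta_n(\sigma)/d$ is detected with probability at least $1-\alpha$. For fixed $\sigma$, this threshold is of order $n^{-\beta(\sigma)}\sqrt{\log n}$. The exponent cannot be improved by any test, even when $\sigma_0$ and the design are known.

**Theorem 6.** *Let $e$ be normal, $0\le\sigma<\sigma_1=\sigma_0$ and $\beta'>\beta(\sigma)$. There are a normal design and continuous regression functions $m^{(n)}$ for a binary response with two properties. For large $n$, $m^{(n)}_\sigma$ falls by $n^{-\beta'}$ between two points of $[0,1]$. The total variation distance between the laws of the sample under $m^{(n)}$ and under $m\equiv1/2$ tends to zero.*

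## 5 Conclusions

With normal errors, the population curves in a scan over the reliability ratio are nested. Features appear as the trial ratio is lowered toward the true one, and none disappears. A feature found at a ratio known to be too high is real, and it can be certified from a finite sample. For every other law satisfying Condition 2, a partial correction can introduce features that are absent from both the true and the naive regression. Theorem 4 shows that no other choice of multiplier avoids false features, unless it leaves the non-normal part of the error uncorrected.

The negative results are statements over all designs. They do not say that false features occur in a given study. We have also not treated several covariates, or trial scales too large to be compatible with the law of the data. Finally, the constants in (4.1) are conservative, and a sharper calibration would be useful in practice.

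## 6 Appendix—proofs

### 6.1 Proof of Theorem 1

A matrix is *totally nonnegative* if all its minors are nonnegative. We use three known facts.

- Every square totally nonnegative matrix is a limit of matrices with all minors positive (Whitney, 1952).
- Every nonsingular totally nonnegative matrix is a product of positive diagonal matrices and elementary matrices. Here an elementary matrix adds a nonnegative multiple of one coordinate to an adjacent coordinate (Whitney, 1952; Loewner, 1955).
- Given finitely many $F$-integrable functions and a set of full $F$-measure, some probability measure on finitely many points of that set gives these functions the same integrals (Richter, 1957).

**Lemma 1.** *Let $A$ be a totally nonnegative $k\times l$ matrix with no zero row. Let $u_1\le\dots\le u_l$, and let $m$ be continuous on $[u_1,u_l]$. Then there are $\xi_1\le\dots\le\xi_k$ in $[u_1,u_l]$ with*
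$$m(\xi_i)=\sum_jA_{ij}m(u_j)\Big/\sum_jA_{ij}.$$

*Proof.* We may take $A$ square, by repeating its last row, or by appending zero columns and repeating $u_l$. The ratios are continuous at $A$, and the set of ordered vectors $\xi$ is compact. By the first fact, we may therefore take $A$ nonsingular.

Call a pair of vectors $(p,q)$ *ordered* if all $p_i>0$ and $q_i/p_i=m(\xi_i)$ for some $\xi_1\le\dots\le\xi_l$ in $[u_1,u_l]$. The pair $p_j=1$, $q_j=m(u_j)$ is ordered. Apply the factors of $A$ to both vectors, one at a time. A diagonal factor changes no ratio. An elementary factor replaces one ratio $m(\xi_i)$ by a weighted mean of $m(\xi_i)$ and $m(\xi_{i\pm1})$. By the intermediate value theorem, this mean is a value of $m$ at a point between $\xi_i$ and $\xi_{i\pm1}$. Moving $\xi_i$ to that point preserves the order. Hence $(Ap,Aq)$ is ordered. ∎

*Part (a).* Repeated points cause no difficulty, so let $x_1<\dots<x_k$ lie in the domain of $m^\kappa$. Apply the third fact to the $2k$ functions $\kappa(x_i-u)$ and $m(u)\kappa(x_i-u)$. This replaces $F$ by a measure with masses $w_j>0$ at points $u_1<\dots<u_l$ of $I$, and leaves each $m^\kappa(x_i)$ unchanged. The matrix $A_{ij}=\kappa(x_i-u_j)w_j$ has $k$ rows, so it is totally nonnegative. Its row sums are positive. Now apply Lemma 1.

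*Part (b).* It is enough to find a failing pattern of length at most $k$.

Suppose first that $\kappa(z_1)>0>\kappa(z_2)$. Put masses $w_1,w_2>0$ at $-z_1,-z_2$, with $w_1\kappa(z_1)+w_2\kappa(z_2)>0$. Let $m$ be linear between these points, with values $1$ and $0$ respectively. Then $m^\kappa(0)>1$, which is not a value of $m$.

Now let $\kappa\ge0$. Let $B=(\kappa(x_i-u_j))_{i,j\le l}$, with $2\le l\le k$, have a negative determinant of the smallest possible order. By Cramer's rule, $(-1)^{i+j}(B^{-1})_{ji}\le0$. The solution of $(B\mu)_i=(-1)^i$ therefore satisfies $(-1)^j\mu_j\le0$.

Let $F$ be uniform on $\{u_1,\dots,u_l\}$, and let $m$ interpolate the values $m(u_j)=\mu_j$ linearly. The rows of $B$ are nonnegative and nonzero, so $m^\kappa(x_i)$ is defined and has sign $(-1)^i$.

Suppose that $\xi_1\le\dots\le\xi_l$ in $[u_1,u_l]$ satisfy $(-1)^im(\xi_i)>0$. Then $\xi_1>u_1$. If $\xi_i>u_i$ and $\xi_{i+1}\le u_{i+1}$, the function $(-1)^im$ is affine on $[u_i,u_{i+1}]$, nonpositive at $u_i$ and positive at $\xi_i$. It is then positive at $\xi_{i+1}$, a contradiction. By induction $\xi_l>u_l$, which is impossible. ∎

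### 6.2 Proof of Corollary 1

If $\rho\in\mathcal P$, then $T_\rho$ is a shift or a convolution with a $\mathrm{PF}_\infty$ density. So $\rho$ is safe by Theorem 1(a).

Conversely, let $\rho$ be safe, and put $\kappa=T_\rho\varphi_1$. This function is real, bounded and continuous. By Parseval's identity,
$$\int\kappa(x)e^{-s^2x^2/2}dx=\int\rho(t)e^{-t^2/2}\varphi_s(t)\,dt\to1\qquad(s\to0). \tag{6.1}$$
In particular $\kappa$ takes a positive value.

Take any model with finitely supported $F$, and set $f=F*\varphi_1$ and $\tilde m=m^{\varphi_1}$. These form a smooth model, and
$$m^\kappa=T_\rho(\tilde mf)/T_\rho f\preceq\tilde m\preceq m .$$
By Theorem 1(b), $\kappa$ is $\mathrm{PF}_\infty$. It is therefore nonnegative, and by (6.1) it is a density. Schoenberg's theorem gives $\rho(t)e^{-t^2/2}\in\mathcal P$. Thus $\rho$ has the form (2.4), except that $\gamma$ might be negative.

For any product $\Pi$ of the kind in (2.4), dominated convergence gives
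$$\log|\Pi(t)|=-\tfrac12\sum_j\log(1+a_j^2t^2)=o(t^2)\qquad(|t|\to\infty). \tag{6.2}$$
Since $\rho$ is polynomially bounded, $\gamma\ge0$. ∎

### 6.3 Proof of Theorem 2

*Part (a).* Let $\sigma<\sigma'$, and let $X'=X^\circ+(\sigma_0^2-\sigma'^2)^{1/2}Z$, with $Z$ standard normal and independent of $(X^\circ,Y)$. The regression of $Y$ on $X'$ is $m_{\sigma'}$, and it satisfies Condition 1. The curve $m_\sigma$ is its transform (2.3) by the normal density with variance $\sigma'^2-\sigma^2$. Apply Theorem 1(a).

*Part (b).* The sets $S_x=\{u\in I:m(u)=m_\sigma(x)\}$ are compact and nonempty. In the compact product $\prod_xS_x$, consider the closed constraints $\chi(x)\le\chi(x')$ for $x<x'$. By (a), any finitely many of them can be met. Hence all of them can.

*Part (c).* Now let $S_x=\{u\in I:|m(u)-m_\sigma(x)|\le2\delta R\}$. By the same compactness argument, it suffices to treat finitely many points $x_1<\dots<x_k$. Write $S_i,L_i,U_i$ for the objects at $x_i$. We need $u_1\le\dots\le u_k$ with $u_i\in S_i\cap[L_i,U_i]$.

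The laws $P_x$ increase in likelihood ratio order, so $L$ and $U$ are nondecreasing. For $i\le l\le j$ it follows that $P_{x_l}[L_i,U_j]\ge1-2\delta$. Conditioning $F$ on $[L_i,U_j]$ therefore changes $m_\sigma(x_l)$ by at most $2\delta R$. Theorem 1(a), applied to the conditioned design, gives
$$L_i\le\xi_i\le\dots\le\xi_j\le U_j,\qquad \xi_l\in S_l\quad(i\le l\le j). \tag{6.3}$$

Put $u_0=-\infty$ and define
$$u_j=\min\{u\in S_j:u\ge\max(u_{j-1},L_j)\}.$$
We show by induction that $u_j$ exists and $u_j\le U_j$. Let $i\le j$ be the largest index with $L_i\ge u_{i-1}$, and take the points in (6.3). Then $\xi_i$ is eligible in the definition of $u_i$, so $u_i\le\xi_i$. For $i<l\le j$, we have successively
$$\max(u_{l-1},L_l)=u_{l-1}\le\xi_{l-1}\le\xi_l,$$
so $u_l\le\xi_l$. Thus $u_j$ exists and $u_j\le\xi_j\le U_j$. ∎

### 6.4 Proof of Theorem 3

*Part (a).* By Corollary 1, safety means that $\Psi(t)=\phi(t)/\phi(ct)$ belongs to $\mathcal P$. This settles $c=0$.

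Let $c>0$ and $\Psi\in\mathcal P$. Iterating gives $\phi(t)=\prod_{l\ge0}\Psi(c^lt)$, which again has the form (2.4). Let $a_j$ be the parameters of $\phi$. Since $\Psi$ has no complex zeros, each pole of $\phi(cz)$ is a pole of $\phi(z)$ of at least the same order. This is the stated condition on the $ca_j$. Conversely, under that condition the quotient $\phi(t)/\phi(ct)$ visibly has the form (2.4).

If $\phi\in\mathcal P$, at least one $a_j$ is present, because $e$ is not normal. Every safe $c>0$ is then of the form $a_j/a_1$. These numbers can accumulate only at zero.

*Parts (b) and (c).* Put $d=\sigma_0-\sigma$. By Condition 2, the derivative
$$\partial_\sigma\rho_\sigma(t)=-t\rho_\sigma(t)\phi'(\sigma t)/\phi(\sigma t)$$
is polynomially bounded, uniformly in $0\le\sigma\le\sigma_0$. Dominated convergence gives, for each Schwartz function $g$,
$$T_{\rho_\sigma}g=g+d\,(\Lambda*g)+o(d)\quad\text{uniformly on }\mathbb R\quad(d\downarrow0). \tag{6.4}$$
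Here $\Lambda$ is the real tempered distribution with Fourier transform $t\phi'(\sigma_0t)/\phi(\sigma_0t)$.

Suppose that $\Lambda$ were supported at the origin. Its transform would then be a polynomial vanishing at zero, so $\phi$ would be the exponential of a polynomial. By Marcinkiewicz (1939), a characteristic function of this form is normal or degenerate. This is excluded.

Hence $\Lambda$ is nonzero on one of the two open half-lines. Every test function on that half-line is a difference of two nonnegative test functions on it. So there are a smooth compactly supported $w\ge0$ and a nondegenerate compact interval $J$, disjoint from the convex hull of the support of $w$, such that $G=\Lambda*w$ has no zero on $J$.

Let $V$ be a bounded open interval containing $J$ whose closure is also disjoint from that convex hull. For constants $y_0<y_1$, choose a smooth monotone $m$ equal to $y_0$ on $V$ and to $y_1$ on the support of $w$. Let $q\ge0$ be smooth, compactly supported in $V$ and positive on $J$. Take $f$ proportional to $w+\theta q$, with $\theta>0$. This is a smooth model. By (6.4), uniformly on $J$,
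$$m_\sigma=y_0+(y_1-y_0)\frac{d\,\{G+o(1)\}}{d\,\{G+o(1)\}+\theta\{q+o(1)\}}. \tag{6.5}$$

For (b), take $\theta=1$. Then $(m_\sigma-y_0)/d\to(y_1-y_0)G/q$ uniformly on $J$. Choose $q$ so that $G/q$ has at least $k$ turning points in $J$. The corresponding strict inequalities persist for all small $d$.

For (c), we may assume that $v$ is smooth. If $G>0$ on $J$, choose $y_0<\min v$ and $y_1>\max v$. If $G<0$ on $J$, choose $\max v<y_0<y_1$. On $J$, set
$$q=G\,\frac{y_1-v}{v-y_0},\qquad\text{so that}\qquad G+q=G\,\frac{y_1-y_0}{v-y_0}.$$
Both functions are positive in either case. Extend $q$ as required above, and take $\theta=d$. The denominator in (6.5) is positive for small $d$, and
$$m_\sigma\to y_0+(y_1-y_0)G/(G+q)=v$$
uniformly on $J$. ∎

### 6.5 Proof of Theorem 4

If $\phi$ and $\lambda$ have the stated forms, then $\lambda(t)\phi(\sigma_0t)\in\mathcal P$ for $\sigma_0\ge\sigma_1$. Sufficiency follows from Corollary 1.

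For necessity, Corollary 1 gives
$$\lambda(t)\phi(\sigma t)=\Psi_\sigma(t),\qquad \Psi_\sigma\in\mathcal P,\quad\sigma_1\le\sigma\le\sigma_2. \tag{6.6}$$
In particular $\lambda$ and $\phi$ have no real zeros. With $c=\sigma_1/\sigma_2$, the function
$$Q(t)=\phi(t)/\phi(ct)=\Psi_{\sigma_2}(t/\sigma_2)/\Psi_{\sigma_1}(t/\sigma_2)$$
extends meromorphically to $\mathbb C$, and $Q(z)=1+O(|z|)$ near zero. The product $\prod_{l\ge0}Q(c^lz)$ thus converges to a meromorphic function, which equals $\phi$ on $\mathbb R$. Hence $\lambda$ also extends meromorphically, and (6.6) holds on $\mathbb C$.

The zeros and poles of $\lambda$ and $\phi$ are nonzero and countable. So we can choose $\sigma\in[\sigma_1,\sigma_2]$ such that no zero or pole of $\lambda(z)$ is a zero or pole of $\phi(\sigma z)$. For this $\sigma$ there is no cancellation in (6.6). It follows that neither factor has zeros, and that their poles are among those of $\Psi_\sigma$. Therefore
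$$\phi=e^{G}\Pi,\qquad\lambda=e^{H}\tilde\Pi,$$
where $\Pi,\tilde\Pi$ are products of the kind in (2.4), and $G,H$ are entire and vanish at zero.

For every $\sigma\in[\sigma_1,\sigma_2]$, the product $\tilde\Pi(z)\Pi(\sigma z)$ has the same poles as $\Psi_\sigma$, with multiplicities. It is thus the product part of $\Psi_\sigma$. Consequently
$$H(z)+G(\sigma z)=-\gamma_\sigma z^2/2+ib_\sigma z,\qquad\gamma_\sigma\ge0,\quad b_\sigma\in\mathbb R .$$
Subtract the identities for $\sigma_1$ and $\sigma_2$ and compare Taylor coefficients. This gives $G(z)=-\gamma z^2/2+ibz$, with $\gamma$ and $b$ real. Since $|\phi|\le1$ on $\mathbb R$, (6.2) forces $\gamma\ge0$. So $\phi\in\mathcal P$. Finally,
$$H(z)=\gamma\sigma_1^2z^2/2-\gamma_{\sigma_1}z^2/2+i(b_{\sigma_1}-b\sigma_1)z,$$
which is the stated form of $\lambda$. ∎

### 6.6 Proofs of Theorem 5 and Corollary 3

Let $\psi_j(t)=E(Y^je^{itX})$ for $j=0,1$, and put $M=1/h_n$. Then
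$$|\psi_j(t)|\le e^{-\sigma_1^2t^2/2},\qquad E|\hat\psi_j(t)-\psi_j(t)|^2\le1/n,$$
and
$$g_{j,\sigma}(x)=\frac1{2\pi}\int e^{-itx+\sigma^2t^2/2}\psi_j(t)\,dt .$$
By Markov's inequality, the event
$$\sum_{j=0}^1\int_{-M}^M|\hat\psi_j-\psi_j|^2dt\le\frac{4M}{n\alpha}$$
has probability at least $1-\alpha$. It involves neither $x$ nor $\sigma$. On this event, the Cauchy–Schwarz inequality and the normal tail bound give
$$|\hat g_{j,\sigma}(x)-g_{j,\sigma}(x)|\le\frac{M}{\pi}\sqrt{\frac{2}{n\alpha}}\,e^{\sigma^2M^2/2}+\frac{e^{-(\sigma_1^2-\sigma^2)M^2/2}}{\pi(\sigma_1^2-\sigma^2)M}=\eta_n(\sigma). \tag{6.7}$$

Suppress $x$, write $\eta=\eta_n(\sigma)$, and suppose that $\hat g_{0,\sigma}>\eta$. Since $g_{1,\sigma}=m_\sigma g_{0,\sigma}$,
$$\hat g_{0,\sigma}|\hat m_\sigma-m_\sigma|\le\eta(1+|m_\sigma|)\le\eta(1+|\hat m_\sigma|+|\hat m_\sigma-m_\sigma|). \tag{6.8}$$
Rearranging gives $m_\sigma\in J_\sigma$. The rest of (a) follows from Theorem 2(a).

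Under the conditions of (b), $\hat g_{0,\sigma}\ge3d/4>\eta$. The first inequality in (6.8) gives $|\hat m_\sigma-m_\sigma|\le8\eta/(3d)\le2/3$. The half-width in (4.2) is then at most $16\eta/(3d)$. Adding the two bounds proves (b).

On the same event, $\hat N_n\le\sup_{\sigma<\sigma_1}N(m_\sigma)$. Theorem 2(a) now gives the first assertion of Corollary 3.

For the second assertion, take $k\ge1$ and choose $k+2$ points $x_i$ at which $m_{\sigma_1}$ alternately rises and falls. We claim that $m_\sigma(x_i)\to m_{\sigma_1}(x_i)$ as $\sigma\uparrow\sigma_1$. If $\sigma_1<\sigma_0$, this follows by dominated convergence. If $\sigma_1=\sigma_0$, then $x_i$ is in the support of $F$, and for each $\delta>0$,
$$\int_{|u-x_i|>\delta}(1+|m|)\,dP_{x_i}\le\frac{(1+E|Y|)\,e^{-3\delta^2/(8s^2)}}{F[x_i-\delta/2,\,x_i+\delta/2]}\to0\qquad(s\to0).$$
The claim then follows from the continuity of $m$.

Fix $\sigma<\sigma_1$ for which $m_\sigma$ has the same alternation at the $x_i$. Since (6.7) is available at every confidence level, $\hat g_{j,\sigma}(x_i)\to g_{j,\sigma}(x_i)$ in probability. Also $g_{0,\sigma}(x_i)>0$ and $\eta_n(\sigma)\to0$. The intervals $J_\sigma(x_i)$ therefore shrink in probability to the points $m_\sigma(x_i)$, and $P(\hat N_n\ge k)\to1$. ∎

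### 6.7 Proof of Theorem 6

Let $X^\circ\sim N(0,\tau^2)$ and $m^{(n)}(u)=(1+\cos\omega_nu)/2$. Put
$$\theta_\sigma=\frac{\tau^2}{\tau^2+\sigma_0^2-\sigma^2},\qquad v_\sigma=\theta_\sigma(\sigma_0^2-\sigma^2).$$
Then $P_x=N(\theta_\sigma x,v_\sigma)$, and so
$$m^{(n)}_\sigma(x)=\tfrac12+\tfrac12e^{-v_\sigma\omega_n^2/2}\cos(\theta_\sigma\omega_nx).$$
Choose $\omega_n^2=2\beta'\log n/v_\sigma$. This curve falls by $n^{-\beta'}$ between $0$ and $\pi/(\theta_\sigma\omega_n)$, and the latter point tends to zero.

The law of $X$ is the same under both hypotheses. The $\chi^2$ divergence of one observation from its law under $m\equiv1/2$ is
$$4E\{m^{(n)}_0(X)-\tfrac12\}^2\le e^{-v_0\omega_n^2}=n^{-2\beta'v_0/v_\sigma}.$$
As $\tau\to\infty$, $v_\sigma/v_0\to2\beta(\sigma)<2\beta'$. Fix $\tau$ so large that $2\beta'v_0/v_\sigma>1$. The divergence of one observation is then $o(1/n)$, so that of the whole sample tends to zero. ∎
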